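# On the Length of Affine-Scaling Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Tseng and Luo proved that the iterates of the affine-scaling algorithm converge by bounding each step by a constant times the decrease in cost. That constant depends on the data and is unbounded even on a square. We ask how long the path of the iterates can be, relative to the diameter of the feasible set. For a linear program with $m$ equations and $n$ variables, we show that this ratio is at most $8n^{3/2}\binom nm$, in every norm, for all data and all starting points. This holds for the stepsizes of Dikin and Barnes and their $L_q$ extension. A similar bound holds for the stepsize of Vanderbei et al. if the relative increase of the coordinates is capped. For each of these rules, with its parameters fixed, suitable data and starting points give a ratio of $2^{\Omega(n)}$.

The upper bound also yields a data-free error estimate for the ergodic averages of the dual vectors. On a bounded problem started at the analytic center, these averages, after an explicit shift, certify that every iterate is within $\epsilon$ of centrality, provided that the $L_q$ stepsize ratio is at most $\epsilon\,2^{-O(n)}$. For $\epsilon=1/(20n)$, an exponentially small ratio is necessary for this certificate. The reason is that the central path itself can be exponentially longer than the diameter.

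KEY WORDS: Linear program, affine-scaling, path length, ergodic average, central path.

## 1. Introduction

The affine-scaling algorithm was introduced by Dikin [Dik67] and rediscovered in [Bar86], [VMF86]. Much is known about its limit. Tseng and Luo [TsL92] showed, without non-degeneracy assumptions, that the iterates converge. Tsuchiya [Tsu91] proved that the limit is optimal for short steps of a fixed size, and Tsuchiya and Muramatsu [TsM95] extended this to steps going up to two thirds of the way to the boundary. For longer steps the dual vectors may oscillate [HaV93] and the limit may be non-optimal [Mas97].

The convergence proof in [TsL92] rests on the inequality
$$\|x^{k+1}-x^k\|\le C\,(c^Tx^k-c^Tx^{k+1}), \tag{1.1}$$
which later analyses also use (see [MTW93], [Sai96]). It shows that the polygonal path through the iterates has finite length, but says little about how long that path is. On the unit square with cost $x_1+\epsilon x_2$, the best $C$ is of order $1/\epsilon$, although no path is longer than 2. This suggests a question that seems not to have been raised: *is the length bounded by the diameter of the feasible set times a function of $m$ and $n$ alone, and if so, how fast does that function grow?*

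Bounds of this type are known in two neighboring settings. Steepest descent on a convex function has a length bound depending only on the dimension [MaP91], [GBR21], but the proofs use a fixed metric. The continuous affine-scaling trajectories are algebraic curves [BaL89], so degree bounds, such as those for the central path in [DMS05], [DSV12], control their length through Crofton's formula. Neither argument applies to the iterates, whose metric degenerates at the boundary and which move to a different trajectory at each step. Known lower bounds also concern curves. Megiddo and Shub [MeS89] showed that a continuous trajectory can pass near all vertices of the Klee–Minty cube. The central path can be made to do so by adding exponentially many constraints [DNT08], and it can have exponential total curvature with linearly many [ABGJ18].

We show that the worst ratio of length to diameter is $2^{\Theta(n)}$ for the stepsize rules listed in Section 2. To our knowledge, the upper bound is the first for the discrete algorithm that is free of condition numbers. As in the work of D'Acunto and Kurdyka [DAK06] on gradient curves, we bound the length per unit of cost at each cost level and then integrate. We do this by replacing the constant in (1.1) with a sum of explicit peaks, one for each pair of a basis and a nonbasic variable. The height and width of a peak depend on the data, but its area does not. The bound holds separately at every scale, which lets us control the error in the ergodic averaging argument of [TsL92] with a constant depending only on $m$ and $n$.

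## 2. Algorithm Description

We consider the linear program
$$\text{Minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0. \tag{P}$$

**Assumption A.** $A$ is an $m\times n$ matrix of rank $m<n$. (P) has a finite optimal value and a feasible point $x>0$, and its cost is not constant on the feasible set.

Put $d=n-m$. For feasible $x>0$, let $X=\mathrm{diag}(x)$ and
$$p(x)=(AX^2A^T)^{-1}AX^2c,\qquad r(x)=c-A^Tp(x),\qquad \delta(x)=\|Xr(x)\|_2. \tag{2.1}$$
We write $X^k,p^k,r^k,\delta_k$ for their values at $x^k$, and set $t_k=c^Tx^k$. From a feasible $x^0>0$, the algorithm iterates
$$x_j^{k+1}=x_j^k(1-v_j^k),\qquad v^k=\theta_kX^kr^k, \tag{2.2}$$
where $\theta_k>0$ is chosen by one of the following rules:
$$\|v^k\|_q=\beta, \tag{2.3}$$
$$\|v^k\|_2=1, \tag{2.4}$$
$$\theta_k\text{ is maximal subject to }-\gamma\le v_j^k\le\beta\text{ for all }j. \tag{2.5}$$
Here $\beta\in(0,1)$, $q\in[1,\infty]$ and $\gamma\in(0,\infty)$ are fixed. Rule (2.3) is the extension in [TsL92] of the rule of Barnes, who took $q=2$. Rule (2.4) is Dikin's, and under it the algorithm stops if it reaches the boundary. Rule (2.5) is that of [VMF86], with the cap $\gamma$ proposed in [TsL92]. The uncapped rule is not treated here.

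The vector $Xr(x)$ is the orthogonal projection of $Xc$ onto the null space of $AX$. Let
$$\mathcal E(x)=\{z\mid Az=0,\ \|X^{-1}z\|_2\le1\}.$$
Then every point of $x+\mathcal E(x)$ is feasible, and
$$\delta(x)=\max_{z\in\mathcal E(x)}c^Tz>0,\qquad t_k-t_{k+1}=\theta_k\delta_k^2=\|v^k\|_2\,\delta_k. \tag{2.6}$$
Rescaling the variables by positive constants leaves the vectors $v^k$ unchanged.

Section 3 proves the upper bound, and Section 4 applies it to the dual averages. Section 5 gives the lower bound for fixed stepsizes. Section 6 treats paths from the analytic center, and Section 7 discusses extensions and limitations.

## 3. A Data-Free Bound on the Length

Call a set $N$ of $d$ indices a *cobasis* if the remaining columns of $A$ are independent. Let $x^N$ be the solution of $Ax=b$ that vanishes on $N$, feasible or not, and let $t_N=c^Tx^N$. For $j\in N$, let $g^{N,j}$ be the null vector of $A$ that equals 1 at $j$ and vanishes on the rest of $N$. None of these objects depends on the iterate.

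Part (a) of the following lemma is a determinantal expansion of the kind used by Dikin (see [VaL90]) and in [BeT90]. Part (b) says that a cobasis has appreciable weight only near its own cost level.

**Lemma 1.** Let $x>0$ be feasible, and put $\hat g^{N,j}=g^{N,j}/\|X^{-1}g^{N,j}\|_2$. There are weights $\omega_N\in(0,1]$, indexed by the cobases, such that

(a) $\displaystyle X^2r(x)=\sum_N\sum_{j\in N}\omega_N\,(c^T\hat g^{N,j})\,\hat g^{N,j}$;

(b) $\sqrt{\omega_N}\,|c^Tx-t_N|\le\sqrt d\,\delta(x)$ for every $N$.

Proof: Let the columns of the $n\times d$ matrix $U$ be an orthonormal basis of the null space of $AX$. Then $X^2r=XUU^TXc$ and $\delta=\|U^TXc\|_2$. Write $U_S$ for the submatrix with rows in $S$. For $|N|=d$, put $\omega_N=(\det U_N)^2$. This is positive exactly when $N$ is a cobasis, and $\sum_N\omega_N=1$ by the Cauchy–Binet formula.

For $|S|=d-1$, define $f_S\in\mathbb R^d$ by letting $f_S^Ty$ be the determinant of $U_S$ with the row $y^T$ appended. The Cauchy–Binet formula for $U$ with this row appended gives
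$$1+\|y\|_2^2=\det(I+yy^T)=1+\sum_S(f_S^Ty)^2.$$
Hence $\sum_Sf_Sf_S^T=I$. The $j$-th entry of $Uf_S$ is zero for $j\in S$ and is $\pm\det U_{S\cup\{j\}}$ otherwise. Thus $\|Uf_S\|_2^2=\sum_{j\notin S}\omega_{S\cup\{j\}}$.

Moreover, $XUf_S$ is a null vector of $A$ vanishing on $S$, so it is a multiple of $g^{N,j}$ whenever $N=S\cup\{j\}$ is a cobasis. It follows that
$$XUf_Sf_S^TU^TX=\sum_{N=S\cup\{j\}}\omega_N\,\hat g^{N,j}(\hat g^{N,j})^T,$$
where the sum is over cobases. Summing over $S$ and multiplying by $c$ proves (a).

For (b), write $X^{-1}(x-x^N)=Uy$. Then $U_Ny$ is the vector of $d$ ones. The singular values of $U_N$ are at most 1 and have product $\sqrt{\omega_N}$, so each is at least $\sqrt{\omega_N}$. Therefore $\|y\|_2\le\sqrt{d/\omega_N}$. Finally, $|c^Tx-t_N|=|c^TXUy|\le\delta\|y\|_2$. Q.E.D.

Let $\|\cdot\|$ be any seminorm on $\mathbb R^n$, and let $\rho(x)=\max_{z\in\mathcal E(x)}\|z\|$. The following is our main result.

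**Theorem 1.** Let $\{x^k\}$ be generated by (2.2) with any positive stepsizes such that every step starts at a positive point and $\|v^k\|_2\le\eta$. Then, for every $a>0$,
$$\sum_{k:\ \rho(x^k)\le a}\|x^{k+1}-x^k\|\le\Gamma a,\qquad\text{where }\ \Gamma=4d(\sqrt d+\eta)\binom nm .$$

Proof: Fix $k$ with $\rho(x^k)\le a$. By (2.6) and Lemma 1(a) at $x^k$,
$$\|x^{k+1}-x^k\|\le(t_k-t_{k+1})\sum_{N,j}\phi^k_{N,j},\qquad \phi^k_{N,j}=\frac{\omega_N\,|c^T\hat g^{N,j}|\,\|\hat g^{N,j}\|}{\delta_k^2}. \tag{3.1}$$
Pairs with $c^Tg^{N,j}=0$ or $\|g^{N,j}\|=0$ contribute nothing. For any other pair, put $\kappa=|c^Tg^{N,j}|/\|g^{N,j}\|$, which does not depend on $k$. Since $\pm\hat g^{N,j}\in\mathcal E(x^k)$, we have $|c^T\hat g^{N,j}|\le\delta_k$ and $\|\hat g^{N,j}\|\le a$. These give, respectively,
$$\phi^k_{N,j}\le\frac1\kappa,\qquad \phi^k_{N,j}\le\frac{\kappa a^2\omega_N}{\delta_k^2}.$$
Let $t\in[t_{k+1},t_k]$. Since $t_k-t\le\eta\delta_k$, Lemma 1(b) yields $\sqrt{\omega_N}\,|t-t_N|\le(\sqrt d+\eta)\delta_k$. Consequently
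$$\phi^k_{N,j}\le\psi_{N,j}(t):=\min\left\{\frac1\kappa,\ \frac{\kappa a^2(\sqrt d+\eta)^2}{(t-t_N)^2}\right\}.$$
The function $\psi_{N,j}$ does not depend on $k$. Its integral over the real line is $4a(\sqrt d+\eta)$, whatever the value of $\kappa$.

By (3.1), the length of step $k$ is at most the integral of $\sum_{N,j}\psi_{N,j}$ over $[t_{k+1},t_k]$. These intervals have disjoint interiors, and there are at most $d\binom nm$ pairs $(N,j)$. Summing over $k$ completes the proof. Q.E.D.

For (2.5) we may take $\eta=\sqrt n\max\{1,\gamma\}$. For (2.3) and (2.4) we may take $\eta=\sqrt n$, so that
$$\Gamma\le\Gamma_0:=8n^{3/2}\binom nm.$$

**Corollary 1.** Under the hypotheses of Theorem 1:

(a) In every norm, $\sum_k\|x^{k+1}-x^k\|$ is at most $\Gamma$ times the diameter of the set of feasible points with cost at most $c^Tx^0$.

(b) For every $j$ and every $a>0$, $\ \sum_{k:\,x_j^k\le a}|x_j^{k+1}-x_j^k|\le\Gamma a$.

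Proof: If $z\in\mathcal E(x^k)$, then the set in (a) contains $x^k$ and one of $x^k\pm z$. Hence $\rho(x^k)$ is at most its diameter. For (b), use the seminorm $|z_j|$, for which $\rho(x)\le x_j$. Q.E.D.

Part (b) requires no boundedness. It implies that no coordinate rises from $a/2$ to $a$ more than $2\Gamma$ times, whatever the value of $a$ and whether or not the limit is optimal.

## 4. A Data-Free Bound for the Ergodic Averages

In this section the stepsize is given by (2.3). Put $s_j^k=1/x_j^k$. From (2.2),
$$s_j^{k+1}-s_j^k=\frac{\theta_kr_j^k}{1-v_j^k}=\theta_kr_j^k+\frac{(v_j^k)^2}{x_j^{k+1}}. \tag{4.1}$$
Let $T_k=\sum_{l<k}\theta_l$ and $\pi^k=\sum_{l<k}\theta_lp^l/T_k$. Up to indexing, $\pi^k$ is the average introduced in [TsL92]. Summing (4.1), as is done there, gives
$$T_k(c-A^T\pi^k)=s^k-s^0-E^k,\qquad E_j^k=\sum_{l<k}\frac{(v_j^l)^2}{x_j^{l+1}}. \tag{4.2}$$

Tseng and Luo estimate $E_j^k/T_k$ through a data-dependent bound on the reduced costs. We use Corollary 1(b) instead. Let $\mu=\min_{l<k}x_j^l$. Writing $x^{-2}=\int_x^\infty2a^{-3}da$, we obtain
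$$0\le E_j^k\le\frac\beta{1-\beta}\sum_{l<k}\frac{|x_j^{l+1}-x_j^l|}{(x_j^l)^2}\le\frac\beta{1-\beta}\int_\mu^\infty\frac{2\Gamma_0}{a^2}\,da=\frac{2\beta\Gamma_0}{1-\beta}\max_{l<k}s_j^l. \tag{4.3}$$

Call a feasible $x>0$ *$\epsilon$-central* if there are $T\ge0$ and $\bar s\in Tc+\mathrm{range}(A^T)$ with $1-\epsilon\le x_j\bar s_j\le1$ for all $j$. When the feasible set is bounded, the 0-central points form the central path, which begins at the analytic center ($T=0$). We need the standard near-monotonicity of such points (cf. [VaY96]).

**Lemma 2.** If $x$ is $\epsilon$-central with $\epsilon\le1/2$, and $y$ is feasible with $Tc^Ty\le Tc^Tx$, then $y_j\le2nx_j$ for all $j$.

Proof: We have $y_j/(2x_j)\le\bar s^Ty=\bar s^Tx+Tc^T(y-x)\le n$. Q.E.D.

**Theorem 2.** Suppose that the feasible set is bounded and that $x^0$ is its analytic center, so that $s^0=A^Ty^0$ for some $y^0$. Let $\bar\pi^k=\pi^k-y^0/T_k$. If $0<\epsilon\le1/2$ and (2.3) is used with $\beta\le\epsilon/(8n\Gamma_0)$, then
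$$1-\epsilon\le T_k\,x_j^k\,(c-A^T\bar\pi^k)_j\le1\qquad\text{for all }j\text{ and all }k\ge1. \tag{4.4}$$
In particular, every $x^k$ is $\epsilon$-central and every $\bar\pi^k$ is strictly dual feasible.

Proof: By (4.2), the middle term of (4.4) equals $1-x_j^kE_j^k$. The point $x^0$ is 0-central. Suppose that $x^l$ is $\epsilon$-central for all $l<k$. Lemma 2 with $y=x^k$ gives $s_j^l\le2ns_j^k$ for these $l$. By (4.3),
$$0\le x_j^kE_j^k\le\frac{4n\beta\Gamma_0}{1-\beta}\le\epsilon,$$
which completes the induction. Q.E.D.

Thus the discretization error stays $O(\beta)$ over the whole infinite run, without centering steps and with a constant independent of the data. Section 6 shows that this constant must be exponential.

## 5. Exponentially Long Paths for a Fixed Stepsize

Near a vertex, (4.1) describes a race. Each nonbasic variable with negative reduced cost drives its reciprocal $s_j$ toward zero, and the first to get there enters the basis. A fixed stepsize distorts each race by a bounded factor. We therefore construct a parametric simplex path of exponential length (cf. [Mur80]) on which every race is won by an arbitrarily large margin.

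The construction uses a recursion taken, up to scaling, from [ABGJ18]. Fix integers $\ell\ge3$ and $R\ge2$, and put $K_i=R^{2^{\ell-1-i}}$ for $1\le i<\ell$. For $\tau>0$, define the *prices* at levels $1,\dots,\ell$ by
$$P_1=\tau,\quad Q_1=1,\qquad P_{i+1}=K_i\min\{P_i,Q_i\},\quad Q_{i+1}=P_i+Q_i. \tag{5.1}$$
Let $Z_1=\{0\}$. For $i\ge2$, let $Z_i$ be the set of odd multiples of $2^{\ell-i}$ in $(-2^{\ell-1},2^{\ell-1})$. These sets partition the integers in that interval. Put $\lambda=2^{-\ell}R^{1/4}$, and assume that $\lambda\ge2$.

**Lemma 3.** Let $\tau=R^u$. If $u$ is at distance at least $1/4$ from $Z_i$, then one of $P_i,Q_i$ is at least $\lambda$ times the other. Among such $u$, the identity of the larger price changes exactly when $u$ passes a point of $Z_i$.

Proof: Let $D_1(u)=u$ and $D_{i+1}(u)=2^{\ell-1-i}-|D_i(u)|$. By induction, $|D_i(u)|$ is the distance from $u$ to $Z_i$, and $D_i$ changes sign at each point of $Z_i$. The ratios $\chi_i=P_i/Q_i$ satisfy
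$$\tfrac12K_i\min\{\chi_i,1/\chi_i\}\le\chi_{i+1}\le K_i\min\{\chi_i,1/\chi_i\}.$$
Hence $\chi_i$ is within a factor $2^{i-1}$ of $R^{D_i(u)}$. Q.E.D.

**Theorem 3.** Fix one of the rules (2.3)–(2.5) and its parameters. For every $\ell\ge3$, there are a problem (P) with a bounded feasible set and a starting point for which the Euclidean length of the path is at least $2^{\ell-2}$ times the diameter of the feasible set. Here $m=\ell$, and $n=2\ell$ for (2.3) and (2.5), while $n=4\ell$ for (2.4).

Proof: We first treat (2.3) and (2.5). In both cases $-\gamma\le v_j^k\le\beta$ (take $\gamma=\beta$ for (2.3)), and $\|v^k\|_2$ lies between two positive constants. Put
$$C=2\max\{1+\gamma,\ 1/(1-\beta)\},\qquad M=2^\ell-1,$$
and fix $R$ so that $\lambda\ge1+2C^{4M}$.

*The problem.* The variables are $y_i,z_i\ge0$ for $1\le i\le\ell$. With the abbreviations $G_i=z_i+\dots+z_\ell$, $G_{\ell+1}=0$ and $F_i=y_i+G_{i+1}$, we minimize $F_1$ subject to
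$$y_\ell+z_\ell=1,\qquad y_i+z_i=K_i(1+F_{i+1})\quad(i<\ell).$$
The feasible set is bounded. Its vertices are non-degenerate and correspond to the choices of one basic variable at each level.

Given such a basis, assign the price $P_i$ to $y_i$ and $Q_i$ to $z_i$. Compute these prices from (5.1) with the minimum replaced by the price $H_i$ of the basic variable at level $i$. On the feasible set,
$$P_iF_i+Q_iG_i=(P_i-H_i)y_i+(Q_i-H_i)z_i+P_{i+1}(1+F_{i+1})+Q_{i+1}G_{i+1},$$
where for $i=\ell$ the last two terms are replaced by $H_\ell$. So $P_i-H_i$ and $Q_i-H_i$ are the reduced costs for the objective $\tau F_1+G_1$. Their slopes in $\tau$ are the reduced costs for $F_1$.

For a fixed basis, the prices are affine in $\tau$ with non-negative coefficients. The slopes of $(P_1,Q_1)$ are $(1,0)$. For $i\ge2$, the slopes of $(P_i,Q_i)$ are congruent to $(0,1)$ modulo $R$. Hence no nonbasic reduced cost for $F_1$ vanishes at any vertex.

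*The parametric path.* By Lemma 3, the prices (5.1) can tie at level $i$ only when $\log_R\tau$ is within $1/4$ of a point of $Z_i$. On such an interval no other level changes its cheaper variable, so $P_i-Q_i$ is affine there and has exactly one zero. We obtain ties $\tau_1<\dots<\tau_M$, and we pick $\tau_0\in(0,\tau_1)$.

Let $B_h$ be the basis consisting of the cheaper variables just after $\tau_h$, and let $\bar r^h$ be its reduced cost vector for $F_1$. Let $\sigma_j(\tau)\ge0$ be the excess of the price of variable $j$ over the smaller price at its level. This function is continuous and has slope $\bar r_j^h$ on $[\tau_h,\tau_{h+1}]$.

Fix $h<M$, put $\Delta=\tau_{h+1}-\tau_h$, and let $e$ be the variable that enters at $\tau_{h+1}$. Then $\sigma_e(\tau_h)=-\Delta\bar r_e^h>0$, so $B_{h+1}$ has a smaller cost than $B_h$. For every other nonbasic $j$,
$$\sigma_j(\tau_{h+1})>0,\qquad -\Delta\,\bar r_j^h\le\frac{\sigma_j(\tau_{h+1})}{\lambda-1}. \tag{5.2}$$
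Indeed, if $j$ is at level $i$, then $-\bar r_j^h$ is at most the slope of $H_i$, which is at most $H_i(\tau_{h+1})/\tau_{h+1}$. Also $\sigma_j(\tau_{h+1})\ge(\lambda-1)H_i(\tau_{h+1})$ by Lemma 3.

*Steps near vertices.* The support of every feasible point contains a basis, so $r(x)$ extends continuously to the whole feasible set. If $Xr(x)=0$, then the cost is constant on the smallest face containing $x$. That face must be a vertex, and $r(x)$ is its reduced cost vector.

Choose disjoint neighborhoods of the vertices so small that, in each of them, the basic variables are bounded away from zero and each nonbasic $r_j(x)$ is between $1/2$ and $2$ times its value at the vertex. We also require that points near $B_{h-1}$ cost more than points near $B_h$. By compactness, there is $\bar\delta>0$ such that $\delta(x)\le\bar\delta$ places $x$ in one of these neighborhoods. If $\delta_k\le\bar\delta$, we say that step $k$ is *at* the corresponding vertex.

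Start with $x_j^0=1/(\Lambda\sigma_j(\tau_0))$ for $j\notin B_0$, where $\Lambda$ is large. Below, $O(1)$ means bounded independently of $\Lambda$. By (2.6), only $O(1)$ steps are not at a vertex, and each of them has $\theta_k=O(1)$. By (4.1), which holds for every stepsize rule, together they change each $s_j$ by $O(1)$.

*Following the path.* Put $C_h=C^{2h}$. We claim that, for each $h\le M$ and all large $\Lambda$, there is a step $k_h$ at $B_h$ with
$$\Lambda\sigma_j(\tau_h)/C_h-O(1)\le s_j^{k_h}\le C_h\Lambda\sigma_j(\tau_h)+O(1)\qquad(j\notin B_h). \tag{5.3}$$
This holds for $h=0$ with $k_0=0$. Assume it for some $h<M$. Let $k'$ be the first later step at a different vertex. Let $\Theta$ be the sum of $\theta_k$ over the steps at $B_h$ in $[k_h,k')$. By (4.1),
$$s_j^{k'}=s_j^{k_h}+\mu_j\bar r_j^h\Theta+O(1),\qquad 1/C\le\mu_j\le C\qquad(j\notin B_h). \tag{5.4}$$
The same relation holds for every initial part of this stretch. Since $\bar r_e^h<0$, $s_e>0$ and $\theta_k$ is bounded away from zero, $k'$ is finite and
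$$\Theta\le CC_h\Lambda\Delta+O(1). \tag{5.5}$$

Suppose that $j\ne e$ and $\bar r_j^h<0$. By (5.2), $\sigma_j(\tau_{h+1})\le\sigma_j(\tau_h)\le2\sigma_j(\tau_{h+1})$. By (5.2), (5.5) and $\lambda-1\ge2C^2C_h^2$, the decrease in (5.4) is at most $\Lambda\sigma_j(\tau_{h+1})/(2C_h)+O(1)$. Hence $s_j^{k'}$ satisfies (5.3) with $h+1$ in place of $h$.

It follows that $s_j^{k'}\to\infty$ with $\Lambda$ for every $j\notin B_h$, except possibly for $e$ and for the variable that left at $\tau_h$. All those variables are therefore nonbasic at the new vertex. If $e$ were nonbasic too, then $h\ge1$ and the new vertex would be $B_{h-1}$, contradicting the decrease of the cost. So $e$ is basic and $s_e^{k'}=O(1)$. By (5.3) and (5.4),
$$\Theta\ge\Lambda\Delta/(CC_h)-O(1). \tag{5.6}$$

If $\bar r_j^h>0$, then (5.3)–(5.6) place $s_j^{k'}$ within a factor $C^2C_h$ of
$$\Lambda\big(\sigma_j(\tau_h)+\Delta\bar r_j^h\big)=\Lambda\sigma_j(\tau_{h+1}),$$
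up to $O(1)$. Thus only $e$ has entered, and the new vertex is $B_{h+1}$. The leaving variable had $s_j=O(1)$ at the last step at $B_h$. That step changed $s_j$ by a bounded factor, and the subsequent steps added $O(1)$. Since $\sigma_j(\tau_{h+1})=0$ for this variable, (5.3) holds with $k_{h+1}=k'$.

*The length.* Level $\ell$ changes its basic variable $|Z_\ell|=2^{\ell-1}$ times. With small enough neighborhoods, each change moves $(y_\ell,z_\ell)$ by nearly $\sqrt2$. Rescale the other variables so that the diameter is at most $3/2$. This proves the theorem for (2.3) and (2.5).

For (2.4), take the example for (2.3) with $q=2$ and $\beta=1/\sqrt2$. Duplicate every column together with its cost, and split $x_j^0$ equally between the two copies. The copies remain equal, and their sums follow the original iteration. Each change at level $\ell$ now contributes a length of at least $3/4$, and the diameter can again be made at most $3/2$. Q.E.D.

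## 6. Starting from the Analytic Center

The starting point in Theorem 3 lies near a vertex. By Lemma 2, no coordinate can grow by more than a factor $2n$ along the central path, so one might expect that path to be short. We show that it need not be.

Put $n=5\ell-1$ and $R=(40n^22^\ell)^4$, so that $\lambda=40n^2$. Consider minimizing $\xi_1$ over $\xi_i,\zeta_i\ge0$ $(1\le i\le\ell)$ subject to
$$\xi_1\le R^{2^{\ell-1}},\quad\zeta_1\le1,\qquad \xi_{i+1}\le K_i\xi_i,\quad\xi_{i+1}\le K_i\zeta_i,\quad\zeta_{i+1}\le\xi_i+\zeta_i\quad(i<\ell). \tag{6.1}$$
With slacks, this is a problem (P) in $n$ variables with a bounded feasible set and optimal value 0. It is essentially the program of [ABGJ18], whose central path is described there on a logarithmic scale. On that scale $\zeta_1$ is constant. The next lemma determines its actual value.

Let $\tau=R^u$ with $u$ at distance at least $1/4$ from the integers. Assign the prices $P_i,Q_i$ of (5.1) to $\xi_i,\zeta_i$. Mark one variable at each level, beginning with $\zeta_1$. If the marked variable at level $i$ has the smaller price, mark $\xi_{i+1}$, and otherwise mark $\zeta_{i+1}$. Let $w(u)$ be the number of levels $i<\ell$ whose marked variable has the larger price.

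**Lemma 4.** Let $u$ be as above. If $x$ is $1/(20n)$-central for (6.1) and has cost $R^u$, then
$$\left|\frac{\zeta_1}{1-\zeta_1}-\big(2\ell-1+w(u)\big)\right|\le\frac14.$$

Proof: Feasibility gives $\xi_i\le P_i$ and $\zeta_i\le Q_i$. Setting the variables equal to their prices up to level $i$, and to zero afterwards, gives a feasible point with the same cost as $x$. By Lemma 2, the three slacks between levels $i$ and $i+1$ are therefore at least $K_iP_i/(2n)$, $K_iQ_i/(2n)$ and $(P_i+Q_i)/(2n)$, respectively.

Let $z$ be the null vector of $A$ that agrees with $x$ on the marked variables and vanishes on the unmarked $\xi_i,\zeta_i$. We compute $z_j/x_j$ for the three slacks. Write $\varphi$ for the marked and $\psi$ for the unmarked variable at level $i$. By Lemma 3 and the preceding bounds, each ratio is within $2n/\lambda$ of the value in the following table.

| Slack | $\varphi$ has the smaller price | $\varphi$ has the larger price |
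|---|---|---|
| $K_i\varphi-\xi_{i+1}$ | 1, since $z_j=x_j$ | 1, since $z_j=x_j+\xi_{i+1}$ |
| $K_i\psi-\xi_{i+1}$ | 0, since $z_j=-\xi_{i+1}$ | 0, since $z_j=0$ |
| $\varphi+\psi-\zeta_{i+1}$ | 0, since $z_j=\varphi$ | 1, since $z_j=x_j-\psi$ |

The $\ell$ marked variables have ratio 1, the slack $1-\zeta_1$ has ratio $-\zeta_1/(1-\zeta_1)$, and the remaining variables have ratio 0. So the number of ones is $W=2\ell-1+w(u)\le n-2$.

Since $c^Tz=0$, we have $\sum_j(x_j\bar s_j)(z_j/x_j)=0$. Hence, for some $\alpha\in[1-1/(20n),1]$,
$$\left|\frac{\alpha\zeta_1}{1-\zeta_1}-W\right|\le\frac W{20n}+\frac{2n^2}\lambda\le\frac1{10}.$$
Removing the factor $\alpha$ changes the first term by less than $1/10$. Q.E.D.

**Theorem 4.** Consider (6.1) with $\ell\ge3$.

(a) After a rescaling of the variables, the Euclidean length of the central path is at least $2^{\ell-4}/n^2$ times the diameter of the feasible set. The same is true of the path generated by (2.3) from the analytic center whenever $\beta\le1/(160n^2\Gamma_0)$.

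(b) If (2.3) is started at the analytic center with $\beta\le1/2$, and (4.4) holds with $\epsilon=1/(20n)$, then $\beta=O(n^72^{-n/5})$, with an absolute constant.

Proof: For each of the $2^{\ell-2}$ points $\bar u\in Z_{\ell-1}$, consider the two windows $[\bar u+\frac14,\bar u+\frac34]$ and $[\bar u-\frac34,\bar u-\frac14]$ for $\log_R\xi_1$. Between them, only level $\ell-1$ changes its larger price, so $w$ changes by exactly 1.

Take a $1/(20n)$-central point in each of the two windows. By Lemma 4, their values of $\zeta_1/(1-\zeta_1)$ differ by at least $1/2$, and both are at most $n-1$. Their values of $\zeta_1$ therefore differ by at least $1/(2n^2)$. So along any path of such points that decreases the cost and meets all the windows, the total variation of $\zeta_1$ is at least
$$V=2^{\ell-3}/n^2.$$
By Lemma 2 with $T=0$, the analytic center has $\xi_1\ge R^{2^{\ell-1}}/(2n)$ and lies above all the windows. Hence the central path meets them all.

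Now suppose that the iterates satisfy the hypotheses of (b). By Theorem 2, this includes the iterates in (a). If $y$ is optimal, Lemma 2 gives $\|(X^k)^{-1}(y-x^k)\|_2\le2n^{3/2}$, so $\delta_k\ge t_k/(2n^{3/2})$. Also $\|v^k\|_2\ge\beta/\sqrt n$, and the cost is one of the coordinates. By (2.2) and (2.6),
$$\frac12\le\frac{t_{k+1}}{t_k}\le1-\frac\beta{2n^2}.$$
Thus the iterates skip no window. They pass all the windows within
$$L=O(n^22^\ell\log R/\beta)=O(n^32^\ell/\beta)$$
steps. Rescaling the variables other than $\zeta_1$ so that the diameter is at most 2 proves (a).

For (b), let $j$ be the index of $\zeta_1$. By Lemma 2, $1/(2n)\le x_j^k\le1$ for all $k$. Then (4.4), (4.2) and the Cauchy–Schwarz inequality give
$$\frac1{10}\ge E_j^L\ge\sum_{k<L}(x_j^{k+1}-x_j^k)^2\ge\frac{V^2}L.$$
Hence $\beta=O(n^72^{-\ell})$. Q.E.D.

## 7. Extensions

The dual affine-scaling algorithm on $\{p\mid A^Tp\le c\}$ is the primal algorithm written in the slack variables [TsL92]. Since Theorem 1 allows any seminorm, it also bounds the length of the path in the variables $p$. The constant is $4m(\sqrt m+\eta)\binom nm$, which for the rules (2.3)–(2.5) is polynomial in the number of constraints when the dimension is fixed.

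The examples in Sections 5 and 6 have coefficients with exponentially many digits. They therefore do not bear on whether the algorithm is polynomial in the input size.

Three questions remain. First, our bound grows with the cap $\gamma$ in (2.5), and we have no data-free bound for the uncapped rule. Second, from the analytic center we have proved exponential length only for exponentially small $\beta$. Third, for (2.3) and (2.5) the worst ratio of length to diameter lies between $2^{n/2}$ and $2^n$ up to polynomial factors, and the correct base is not determined here.
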